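\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mp}{\mathrm{M}_+}
\newcommand{\ux}{\underline{x}}
\newcommand{\hk}[1]{^{(#1)}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\fb}[1]{\langle #1\rangle_{\mathrm F}}
\newcommand{\nf}[1]{\| #1\|_{\mathrm F}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}

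\title[Large deviations of Gaussian networks by a single contraction]{Large Deviations of Gaussian Neural Networks by a single contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Vogel's large deviation principle for deep Gaussian neural networks with activation functions of linear growth, such as ReLU. The output is a fixed function of the independent empirical measures of the noise in the layers. One estimate shows that this function is continuous wherever the rate is finite, and the contraction principle does the rest. We also show that the original statement needs a proviso: it can fail when the biases vanish and the activation is discontinuous at the origin.
\end{abstract}
\maketitle

\section{Introduction and Results}

\subsection{Definition of the model}
A wide neural network with random weights typically behaves like a Gaussian process, and large deviation theory measures how unlikely it is to behave otherwise. We consider networks with $L\ge1$ hidden layers of widths $n_1,\ldots,n_L$. The depth $L$, the input dimension $n_0$ and the output dimension $n_{L+1}$ are fixed. The activation function $\sigma\colon\R\to\R$ acts on vectors coordinatewise.

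\begin{assumption}\label{ass:act}
The function $\sigma$ is Borel measurable, bounded on compact sets and continuous almost everywhere. There is a Lipschitz function $\sigma_0$ such that $\sigma(x)-\sigma_0(x)=o(|x|)$ as $|x|\to\infty$.
\end{assumption}

The activation functions of \cite{Vog} satisfy this with a $\sigma_0$ that is linear on each half-line. They include ReLU, its parametric and smooth variants, the sigmoid and the binary step.

For an input $x\in\R^{n_0}$, the states of the layers are
\begin{equation}
Z\hk1(x)=b\hk1+W\hk1x\,,\qquad Z\hk{l+1}(x)=b\hk{l+1}+W\hk{l+1}\sigma\big(Z\hk l(x)\big)\,,
\end{equation}
for $1\le l\le L$, with biases $b\hk l\in\R^{n_l}$ and weights $W\hk l\in\R^{n_l\times n_{l-1}}$.

\begin{assumption}\label{ass:gauss}
All weights and biases are independent centered Gaussian variables. For $1\le l\le L+1$, the entries of $b\hk l$ have variance $C_b\ge0$ and those of $W\hk l$ have variance $C_W/n_{l-1}$, where $C_W>0$.
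\end{assumption}

\begin{assumption}\label{ass:width}
The widths $n_1,\ldots,n_L$ depend on a parameter $n$. One of them, denoted by $v(n)$, satisfies $v(n)\to\infty$ and $n_l/v(n)\to\gamma_l\in[1,\infty]$ for $1\le l\le L$.
\end{assumption}

Given one layer, the next is Gaussian, and the conditional covariance matrices form a Markov chain, see \cite{Han}. Macci, Pacchiarotti and Torrisi \cite{MPT} used this to prove a large deviation principle (LDP) for the output when $\sigma$ is bounded and continuous. Vogel \cite{Vog} extended their result to linear growth. Functional LDPs were later obtained in \cite{ABH} and, for Lipschitz $\sigma$, in \cite{MPPTT}. Convolutional networks are treated in \cite{BDL}, for continuous activations under an asymptotic Lipschitz condition similar to Assumption~\ref{ass:act}.

All of these works study the Markov chain. The proofs in \cite{MPT,Vog,MPPTT} add one layer at a time, using Chaganty's theorem on conditional LDPs \cite{Cha}. This requires three verifications: an LDP for one layer when the incoming covariance varies with $n$, the joint lower semicontinuity of the conditional rate function, and a locally uniform compactness of its level sets. Under linear growth the second is delicate, because the domain of the Laplace transform moves with the covariance. It is handled by an analysis of that domain in \cite{Vog} and by epi-convergence in \cite{MPPTT}.

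\subsection{Our contributions}
We prove the main theorem of \cite{Vog} without conditional LDPs, so that these three verifications are not needed. The covariances of different layers are dependent, but the standard Gaussian vectors that drive them are not. We take large deviations of the empirical measures of these vectors, a step in which $\sigma$ plays no role, and then contract. The only estimate is Lemma~\ref{lem:cont}, which says that a layer depends continuously on its noise and its incoming covariance. Both large deviation bounds, the goodness of the rate function and its formula then follow together, also when some $\gamma_l$ are infinite.

The ingredients have precedents. The representation in Lemma~\ref{lem:rep} is that of \cite{MPT}. Lemma~\ref{lem:noise} is a version of the extended Sanov theorem of L\'eonard and Najim \cite{LN}, and its proof is the known projective-limit argument, see also \cite{dA}. Contracting from the empirical measure of the noise is Tanaka's method for interacting diffusions \cite{Tan,CDFM}. Quadratic majorants like \eqref{eq:major} appear in \cite{Vog,BDL}. What we add is the continuity statement that makes Tanaka's method apply to the network. All three lemmas are proved below from textbook results.

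We also correct the statement. Theorem~1 of \cite{Vog} is formulated without condition \eqref{eq:proviso} below, and in that form it is false, as we show in Section~\ref{sec:jump}. The condition is used tacitly in \cite[Lemma 2.2]{Vog}, where the Gaussian coordinates must avoid the discontinuities of $\sigma$ even if their variance is zero.

\subsection{Results}
Fix a finite set $A$ and inputs $\ux=(x_\alpha)_{\alpha\in A}$ in $\R^{n_0}$. Let $Z_{\ux}\in\R^{A\times n_{L+1}}$ be the matrix with rows $Z\hk{L+1}(x_\alpha)^\top$. We write $\fb{\cdot,\cdot}$ and $\nf{\cdot}$ for the Frobenius inner product and norm, $\one$ for the $A\times A$ matrix of ones, and $\Mp$ for the symmetric positive semidefinite $A\times A$ matrices. The square root of $q\in\Mp$ is denoted by $q^\#\in\Mp$; it depends continuously on $q$.

Throughout, $N$ is a standard Gaussian vector in $\R^A$. For $q\in\Mp$, $u\in\R^A$ and $\eta,y\in\R^{A\times A}$, set
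\begin{gather*}
\Sigma(q;u)=\sigma(q^\#u)\,\sigma(q^\#u)^\top\,,\qquad \kappa(\eta;q)=\log\E\big[\ex^{\fb{\eta,\Sigma(q;N)}}\big]\,,\\
\kappa^*(y;q)=\sup_\eta\big\{\fb{\eta,y}-\kappa(\eta;q)\big\}\,.
\end{gather*}
Let $g\hk0=\big(C_b+\frac{C_W}{n_0}\ip{x_\alpha,x_\beta}\big)_{\alpha,\beta\in A}$. With the convention $\infty\cdot0=0$, the rate functions of \cite{MPT,Vog} are
\begin{align}
I_{G,L,\ux}(g\hk L)&=\inf_{g\hk1,\ldots,g\hk{L-1}\in\Mp}\ \sum_{l=1}^L\gamma_l\,\kappa^*\Big(\frac{g\hk l-C_b\one}{C_W};g\hk{l-1}\Big)\,,\label{eq:IG}\\
I_{Z,L,\ux}(z)&=\inf\Big\{I_{G,L,\ux}(g)+\tfrac12\nf r^2\colon g\in\Mp,\ r\in\R^{A\times n_{L+1}},\ g^\#r=z\Big\}\,.\label{eq:IZ}
\end{align}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:act}--\ref{ass:width} hold, and suppose that
\begin{equation}\label{eq:proviso}
\sigma\text{ is continuous at }0,\quad\text{or}\quad C_b>0,\quad\text{or}\quad L=1\,.
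\end{equation}
Then $Z_{\ux}/\sqrt{v(n)}$ satisfies an LDP at speed $v(n)$ with good rate function $I_{Z,L,\ux}$. Moreover, with $^+$ denoting the Moore--Penrose inverse,
\begin{equation}\label{eq:simple}
I_{Z,L,\ux}(z)=\inf_{\substack{g\in\Mp\\ \mathrm{Im}(g)\supset\mathrm{Im}(z)}}\Big\{I_{G,L,\ux}(g)+\tfrac12\nf{(g^\#)^+z}^2\Big\}\,.
\end{equation}
\end{theorem}

Among the examples listed in \cite{Vog}, only the binary step with $C_b=0$ can violate \eqref{eq:proviso}. Proposition~\ref{prop:finite} recovers this case when all $\gamma_l$ are finite. Beyond that, we do not determine which networks violating \eqref{eq:proviso} satisfy the LDP.

\medskip
\noindent\textbf{Organization of the paper}:
\begin{itemize}
\item Section~\ref{sec:proof} contains the complete proof of Theorem~\ref{thm:main}.
\item Section~\ref{sec:jump}, which that proof does not use, discusses what happens without \eqref{eq:proviso}.
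\end{itemize}

\section{Proof}\label{sec:proof}

\subsection{Classical tools}
A sequence $\xi_n$ with values in a Hausdorff space $\Ycal$ satisfies an LDP at speed $a_n$ with good rate function $I\colon\Ycal\to[0,\infty]$ if the sets $\{I\le c\}$, $c<\infty$, are compact and
\[
-\inf_{\Gamma^\circ}I\le\liminf_{n\to\infty}\frac{\log\P(\xi_n\in\Gamma)}{a_n}\le\limsup_{n\to\infty}\frac{\log\P(\xi_n\in\Gamma)}{a_n}\le-\inf_{\overline\Gamma}I
\]
for every $\Gamma\subset\Ycal$ such that all $\{\xi_n\in\Gamma\}$ are events. We use the following results from \cite{DZ}.

\begin{itemize}
\item \emph{Cram\'er's theorem} (Corollary 6.1.6). If i.i.d.\ vectors in $\R^d$ have a logarithmic moment generating function $\Lambda$ that is finite near $0$, then the mean of the first $k$ satisfies an LDP at speed $k$. The rate function is the Legendre transform $\Lambda^*$, and it is good.

\item \emph{Uniqueness and products} (Lemma 4.1.4, Exercise 4.2.7). In Euclidean spaces, the rate function is unique. Independent sequences satisfying LDPs at the same speed with good rate functions satisfy a joint LDP, in which the rate functions add.

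\item \emph{The Dawson--G\"artner theorem} (Theorem 4.6.1, Lemma 4.1.5). Let $\xi_n$ take values in a closed subset $\Ycal$ of a product of real lines. Suppose that for each finite set $S$ of coordinates, $\xi_n|_S$ satisfies an LDP at speed $a_n$ with good rate function $I_S$. Then $\xi_n$ does so in $\Ycal$, with good rate function $\xi\mapsto\sup_SI_S(\xi|_S)$.

\item \emph{The contraction principle} (Theorem 4.2.1 and the remarks after it). Let $\xi_n$ satisfy an LDP with good rate function $I$. Let $\Phi\colon\Ycal\to\R^d$ be continuous at every point where $I$ is finite, and let the $\Phi(\xi_n)$ be measurable. Then $\Phi(\xi_n)$ satisfies an LDP at the same speed with good rate function $z\mapsto\inf\{I(\xi)\colon\Phi(\xi)=z\}$.
\end{itemize}

Continuity at points of finite rate suffices in the last statement for the usual reason. Such a point is interior to $\Phi^{-1}(B)$ if its image is interior to $B$, and its image lies in $\overline B$ if it lies in the closure of $\Phi^{-1}(B)$. Also, $\Phi$ maps the level sets of $I$ to compact sets.

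\subsection{The network as a function of its noise}
Let $\Fcal$ be the vector space of Borel functions $f\colon\R^A\to\R$ for which $f(u)/(1+|u|^2)$ is bounded. Let $\Xcal$ be the set of linear functionals $\mu$ on $\Fcal$ that are positive, meaning that $\mu(f)\ge0$ whenever $f\ge0$ everywhere. It is a closed subset of $\R^\Fcal$, and we give it the product topology. We apply $\mu$ to vectors and matrices of functions entrywise.

Since $|\sigma(x)|\le C(1+|x|)$, the entries of $\Sigma(q;\cdot)$ belong to $\Fcal$. One layer of the network is described by the map
\begin{equation}
T\colon\Mp\times\Xcal\to\Mp\,,\qquad T(q,\mu)=C_b\one+C_W\,\mu\big(\Sigma(q;\cdot)\big)\,.
\end{equation}
By positivity of $\mu$, the matrix $T(q,\mu)$ is indeed positive semidefinite, and its diagonal entries are at least $C_b$. For $\xi=(\mu\hk1,\ldots,\mu\hk L,r)$ in $\Ycal=\Xcal^L\times\R^{A\times n_{L+1}}$, start from $g\hk0$ and define
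\begin{equation}\label{eq:Phi}
g\hk l=T(g\hk{l-1},\mu\hk l)\quad(1\le l\le L)\,,\qquad\Phi(\xi)=(g\hk L)^\#r\,.
\end{equation}
Take independent copies $N_j\hk l$ of $N$ and let $\xi_n=(\mu_n\hk1,\ldots,\mu_n\hk L,R_n)$, where
\[
\mu_n\hk l(f)=\frac1{n_l}\sum_{j=1}^{n_l}f\big(N_j\hk l\big)\,,\qquad R_n=\frac1{\sqrt{v(n)}}\big(N_1\hk{L+1},\ldots,N_{n_{L+1}}\hk{L+1}\big)\,.
\]
The $L+1$ components of $\xi_n$ are independent, and $\Phi(\xi_n)$ is a Borel function of finitely many $N_j\hk l$.

\begin{lemma}\label{lem:rep}
The matrices $Z_{\ux}/\sqrt{v(n)}$ and $\Phi(\xi_n)$ have the same law.
\end{lemma}
\begin{proof}
Put $Y_j\hk l=(Z\hk l(x_\alpha)_j)_{\alpha\in A}$. The $Y_j\hk1$ are i.i.d.\ centered Gaussian vectors with covariance $g\hk0$. Given the first $l$ layers, the $Y_j\hk{l+1}$ are i.i.d.\ centered Gaussian vectors with covariance
\[
C_b\one+\frac{C_W}{n_l}\sum_{i=1}^{n_l}\sigma\big(Y_i\hk l\big)\sigma\big(Y_i\hk l\big)^\top\,.
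\]
The vectors $(g\hk{l-1})^\#N_j\hk l$, with $g\hk{l-1}$ computed from $\xi_n$ by \eqref{eq:Phi}, obey the same description. Now take $l=L+1$.
\end{proof}

\subsection{Large deviations of the noise}
For $\mu\in\Xcal$, set
\begin{equation}\label{eq:H}
H(\mu)=\sup_{f\in\Fcal}\big\{\mu(f)-\log\E\big[\ex^{f(N)}\big]\big\}\in[0,\infty]\,.
\end{equation}
For a finite family $f\in\Fcal^d$, let $\Lambda_f(\eta)=\log\E[\ex^{\ip{\eta,f(N)}}]$. This is finite near $\eta=0$, because $f$ grows at most quadratically.

\begin{lemma}\label{lem:noise}
The following hold.
\begin{enumerate}
\item For $f\in\Fcal^d$ and $y\in\R^d$, we have $\Lambda_f^*(y)=\inf\{H(\mu)\colon\mu\in\Xcal,\ \mu(f)=y\}$. The infimum is attained if it is finite.
\item The sequence $\xi_n$ satisfies an LDP in $\Ycal$ at speed $v(n)$ with good rate function
\[
\Ical(\xi)=\sum_{l=1}^L\gamma_lH(\mu\hk l)+\tfrac12\nf r^2\,.
\]
\end{enumerate}
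\end{lemma}
\begin{proof}
By Cram\'er's theorem, $\mu_n\hk l(f)$ satisfies an LDP at speed $n_l$ with good rate function $\Lambda_f^*$. For $\mu\in\Xcal$, the number $\Lambda_f^*(\mu(f))$ is the supremum in \eqref{eq:H} restricted to the span of $f$. It therefore increases to $H(\mu)$ as the family $f$ is enlarged. By the Dawson--G\"artner theorem, $\mu_n\hk l$ satisfies an LDP at speed $n_l$ with good rate function $H$. Applying the continuous map $\mu\mapsto\mu(f)$ and using uniqueness of the rate function gives (1).

At speed $v(n)$, the rate function of $\mu_n\hk l(f)$ is $\gamma_l\Lambda_f^*$. This is also true if $\gamma_l=\infty$. Indeed, $\Lambda_f$ is differentiable at $0$, so $\Lambda_f^*$ vanishes only at $\E[f(N)]$. Being good, it has a positive infimum on every closed set that misses this point. This gives the upper bound, and the law of large numbers gives the lower bound.

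Finally, $R_n$ is distributed as the mean of $v(n)$ independent standard Gaussian matrices, so its rate function is $\frac12\nf r^2$. By independence, the rate functions of $\mu_n\hk1(f),\ldots,\mu_n\hk L(f)$ and $R_n$ add. Enlarging $f$ as before gives (2).
\end{proof}

\subsection{Continuity of one layer}
A functional with $H(\mu)<\infty$ need not be a measure, see \cite{LN}, so dominated convergence is not available for $\mu$. The definition of $H$ lets us use it for the Gaussian law instead.

\begin{lemma}\label{lem:cont}
Let $q\in\Mp$ and $H(\mu)<\infty$. Suppose that $\sigma$ is continuous at $0$, or that all diagonal entries of $q$ are positive. Then $T$ is continuous at $(q,\mu)$.
\end{lemma}
\begin{proof}
Fix $\alpha,\beta\in A$ and write $\rho=1+|u|$. For $\delta\in(0,1]$, let $\omega_\delta(u)$ be the oscillation (supremum minus infimum) of $y\mapsto\sigma(y_\alpha)\sigma(y_\beta)$ on the open ball with center $q^\#u$ and radius $\delta\rho$. As the ball is open, $\omega_\delta$ is lower semicontinuous, hence Borel. We claim that $\mu(\omega_\delta)\to0$ as $\delta\downarrow0$.

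Assumption~\ref{ass:act} gives a constant $C_\delta$ with $|\sigma(x)-\sigma_0(x)|\le\delta|x|+C_\delta$ for all $x$. On the ball, each of the factors $\sigma(y_\alpha)$, $\sigma(y_\beta)$ thus has modulus at most $K\rho$ and oscillation at most $K\delta\rho+2C_\delta$, where $K$ depends on neither $\delta$ nor $u$. Hence
\begin{equation}\label{eq:major}
0\le\omega_\delta(u)\le2K^2\delta\rho^2+4KC_\delta\,\rho\,.
\end{equation}
So $\omega_\delta\in\Fcal$, and for each $t>0$ the variable $\ex^{t\omega_\delta(N)}$ is integrable once $\delta<1/(4K^2t)$.

The coordinates of $q^\#N$ are centered Gaussian, with variances given by the diagonal of $q$. By our hypothesis, they are almost surely continuity points of $\sigma$. Therefore $\omega_\delta(N)$ decreases to $0$ almost surely as $\delta\downarrow0$. By \eqref{eq:H} and dominated convergence,
\[
0\le t\,\mu(\omega_\delta)\le H(\mu)+\log\E\big[\ex^{t\omega_\delta(N)}\big]\longrightarrow H(\mu)\qquad\text{as }\delta\downarrow0\,.
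\]
Since $t$ is arbitrary, the claim follows.

Now write $f_p=\Sigma_{\alpha,\beta}(p;\cdot)$ for $p\in\Mp$. If $\nf{p^\#-q^\#}<\delta$, then $|f_p-f_q|\le\omega_\delta$ everywhere. For every $\nu\in\Xcal$, positivity then gives
\[
|\nu(f_p)-\mu(f_q)|\le\nu(\omega_\delta)+|\nu(f_q)-\mu(f_q)|\,.
\]
As $\nu\to\mu$, the right-hand side tends to $\mu(\omega_\delta)$, which is arbitrarily small by the claim.
\end{proof}

\subsection{Contraction and analysis of the rate function}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Ical(\xi)<\infty$, so that all $H(\mu\hk l)$ are finite. In \eqref{eq:Phi}, the matrix $g\hk1$ is a continuous function of $\mu\hk1$, because $g\hk0$ is fixed. For $l\ge2$, the diagonal entries of $g\hk{l-1}$ are at least $C_b$, so \eqref{eq:proviso} and Lemma~\ref{lem:cont} show that $T$ is continuous at $(g\hk{l-1},\mu\hk l)$. Hence $\Phi$ is continuous at $\xi$. By Lemma~\ref{lem:rep}, Lemma~\ref{lem:noise}(2) and the contraction principle, $Z_{\ux}/\sqrt{v(n)}$ satisfies an LDP at speed $v(n)$ with good rate function
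\[
z\mapsto\inf\{\Ical(\xi)\colon\Phi(\xi)=z\}\,.
\]

To compute this infimum, first fix $g\hk1,\ldots,g\hk L$ and $r$ with $(g\hk L)^\#r=z$. The constraints on the different $\mu\hk l$ then decouple, and Lemma~\ref{lem:noise}(1) with $f=\Sigma(g\hk{l-1};\cdot)$ gives
\[
\inf\big\{\gamma_lH(\mu)\colon T(g\hk{l-1},\mu)=g\hk l\big\}=\gamma_l\,\kappa^*\Big(\frac{g\hk l-C_b\one}{C_W};g\hk{l-1}\Big)\,.
\]
For $\gamma_l=\infty$, this uses that the infimum in the lemma is attained. Minimizing over the $g\hk l$ and $r$ yields \eqref{eq:IZ}.

Lastly, $g^\#r=z$ is solvable if and only if $\mathrm{Im}(z)\subset\mathrm{Im}(g^\#)=\mathrm{Im}(g)$. The solutions are then $r=(g^\#)^+z+k$ with $g^\#k=0$. The columns of the two summands lie in the orthogonal subspaces $\mathrm{Im}(g^\#)$ and $\ker g^\#$, so $\nf r$ is smallest for $k=0$. This proves \eqref{eq:simple}.
\end{proof}

\section{Discontinuities at the origin}\label{sec:jump}
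The two examples below satisfy all hypotheses of \cite[Theorem 1]{Vog} and contradict its conclusion. In both, $C_b=0$, $C_W=1$ and $n_{L+1}=1$. We abbreviate $I_G=I_{G,L,\ux}$ and $I_Z=I_{Z,L,\ux}$.

\begin{example}[The upper bound can fail]\label{ex:upper}
Let $\sigma(0)=2$, $\sigma(x)=0$ for $0<|x|<1$, and $\sigma(x)=1$ for $|x|\ge1$. Take one input with $g\hk0=1$, and let $L=3$ and $(n_1,n_2,n_3)=(n,n^2,n)$.

Since $\gamma_2=\infty$, a finite sum in \eqref{eq:IG} requires $g\hk2=\E[\Sigma(g\hk1;N)]$, which is positive for every $g\hk1\ge0$. Then $\Sigma(g\hk2;N)\le1$ almost surely, which forces $g\hk3\le1$. Hence $I_Z(z)\ge z^2/2$.

On the other hand, with probability at least $\ex^{-cn}$ for some constant $c$, exactly one coordinate of $Z\hk1$ has modulus at least $1$. Given this, the $n^2$ coordinates of $Z\hk2$ have variance $1/n$, so with probability tending to one they all lie in $(-1,1)\setminus\{0\}$. In that case $Z\hk3=0$, and the output is centered Gaussian with variance $4$. Thus, for $t>0$,
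\[
\liminf_{n\to\infty}\frac1n\log\P\big(Z_{\ux}/\sqrt n\ge t\big)\ge-c-\frac{t^2}8\,,
\]
which exceeds $-t^2/2$ when $t$ is large.
\end{example}

\begin{example}[For equal widths, $I_Z$ need not be lower semicontinuous]
Let $\sigma(0)=2$ and $\sigma(x)=\max\{1-|x|,0\}$ for $x\ne0$. Take two inputs with $g\hk0=\mathrm{Id}$, and let $L=2$ and $n_1=n_2=n$. Put $w=(1,2)^\top$ and $c=-2\log\P(|N_1|\ge1)$. We show that
\begin{equation}\label{eq:notlsc}
\liminf_{z\to tw}I_Z(z)\le c+\frac{t^2}2\quad\text{for all }t>0\,,\qquad\lim_{t\to\infty}\Big(I_Z(tw)-\frac{t^2}2\Big)=\infty\,.
\end{equation}

For $\e\in(0,1)$, let $q_\e$ be the conditional mean of $\Sigma(\mathrm{Id};N)$ given the event $E_\e=\{|N_1|\ge1-\e,\ |N_2|\ge1\}$. Jensen's inequality gives $\kappa^*(q_\e;\mathrm{Id})\le-\log\P(E_\e)\le c$. The matrix $g_\e=\E[\Sigma(q_\e;N)]$ therefore has $I_G(g_\e)\le c$. Since $q_\e=\mathrm{diag}(s_\e^2,0)$ with $0<s_\e\le\e$, we have $g_\e\to ww^\top$ as $\e\downarrow0$. For $r=tw/|w|$ it follows that $g_\e^\#r\to tw$, which proves the first claim.

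For the second, let $g^\#r=tw$ and $\lambda\in\R^2$. Then $\frac12|r|^2\ge t\ip{\lambda,w}-\frac12\ip{\lambda,g\lambda}$. Choosing $\eta=\frac12\lambda\lambda^\top$ in the definition of $\kappa^*$, we get for every $q\in\Mp$
\[
\kappa^*(g;q)+\tfrac12|r|^2\ge t\ip{\lambda,w}-\log\E\big[\ex^{\ip{\lambda,\sigma(q^\#N)}^2/2}\big]\,.
\]
The right-hand side is at least $2t^2$ if $q_{2,2}>0$ and $\lambda=(0,2t)$, or if $q=0$ and $\lambda=(-2t,2t)$. In the remaining case, $q=\mathrm{diag}(s^2,0)$ with $s>0$, and almost surely $\sigma(q^\#N)=(1-D,2)$ with $D=\min\{s|N_1|,1\}$. Let $a=1/(2\min\{s,1\})$, so that $\min\{|N_1|,1\}\le2aD\le\max\{|N_1|,1\}$. For $\lambda=(a,(t-a)/2)$, the right-hand side equals
\[
t^2-\log\E\big[\ex^{(t-aD)^2/2}\big]\ge\frac{t^2}2-\log\E\Big[\exp\Big(-\frac t2\min\{|N_1|,1\}+\frac{1+N_1^2}8\Big)\Big]\,.
\]
The last expectation does not depend on $s$ and tends to $0$ as $t\to\infty$. This proves \eqref{eq:notlsc}, so $I_Z$ is not a rate function.
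\end{example}

The first example has an infinite $\gamma_l$, and in the second $\sigma$ takes infinitely many values. If neither occurs, the classical method of types replaces \eqref{eq:proviso}.

\begin{proposition}\label{prop:finite}
If $\sigma$ takes finitely many values and all $\gamma_l$ are finite, then Theorem~\ref{thm:main} holds without \eqref{eq:proviso}.
\end{proposition}
\begin{proof}
For a probability vector $p$ on the finite set $V=\sigma(\R)^A$, let $g(p)=C_b\one+C_W\sum_{s\in V}p(s)ss^\top$. Let $\pi(q)$ be the law of $\sigma(q^\#N)$. To $\mathbf p=(p^1,\ldots,p^L)$ we associate $\pi^1=\pi(g\hk0)$, $\pi^l=\pi(g(p^{l-1}))$ for $l\ge2$, and the cost $S(\mathbf p)=\sum_l\gamma_l\KL(p^l|\pi^l)$, where $\KL$ is the relative entropy. Comparing Cram\'er's theorem with Sanov's theorem on $V$ \cite[Theorem 2.1.10]{DZ} gives $\kappa^*(y;q)=\inf\{\KL(p|\pi(q))\colon\sum_sp(s)ss^\top=y\}$. Hence
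\[
I_G(g)=\inf\{S(\mathbf p)\colon g(p^L)=g\}\,.
\]

Let $P_n^l$ be the empirical law of the vectors $\sigma(Y_j\hk l)$ from the proof of Lemma~\ref{lem:rep}. Applying the multinomial estimate \cite[Lemma 2.1.9]{DZ} in each layer, we have, whenever all $n_lp^l$ have integer entries,
\[
\prod_{l}(n_l+1)^{-|V|}\ex^{-n_l\KL(p^l|\pi^l)}\le\P\big(P_n^l=p^l\text{ for all }l\big)\le\prod_l\ex^{-n_l\KL(p^l|\pi^l)}\,.
\]
The number of such $\mathbf p$ is polynomial in $v(n)$. This gives the upper bound for $g(P_n^L)$ with rate $I_G$.

For the lower bound, let $S(\mathbf p)<\infty$. Approximate $\mathbf p$ by $\mathbf p_n$ such that $n_lp_n^l$ has integer entries and the same support as $p^l$. Then $g(p_n^l)\to g(p^l)$, and these matrices have the same vanishing diagonal entries. As $\sigma$ is continuous almost everywhere, $\pi(g(p_n^l))\to\pi(g(p^l))$. Hence $S(\mathbf p_n)\to S(\mathbf p)$, and the lower bound follows.

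The level sets of $I_G$ are bounded. To see that they are closed, let $g(p_k^L)\to g$ and $\limsup_kS(\mathbf p_k)\le c<\infty$. Along a subsequence, $p_k^L\to p$ with $g(p)=g$. Since the relative entropies are bounded, $\pi_k^L$ stays away from zero on the support of $p$. Thus $\KL(p|\pi_k^L)\le\KL(p_k^L|\pi_k^L)+o(1)$, and replacing $p_k^L$ by $p$ in $\mathbf p_k$ shows that $I_G(g)\le c$.

So $g(P_n^L)$ satisfies an LDP with good rate function $I_G$. The matrix $Z_{\ux}/\sqrt{v(n)}$ is distributed as $g(P_n^L)^\#R_n$ with independent factors, so the product rule and the contraction principle give its LDP. The proof of \eqref{eq:simple} did not use \eqref{eq:proviso}.
\end{proof}

\end{document}
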